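# Local Methods for Near-Quadratic Problems: Near-Optimal Rates from the Spectrum of the Remainder under Bounded Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local steps can replace communication when the objective is quadratic, but not when it is an arbitrary smooth convex function. Sadchikov et al. interpolate between these cases by writing the objective as a quadratic plus a convex remainder with a small smoothness constant. We show that with $K\ge2$ communication rounds, this constant can be replaced by the *average of the $K$ largest eigenvalues* of a smoothness matrix of the remainder. The method knows neither the decomposition nor the matrix, needs no Lipschitz Hessian, and keeps the optimal statistical term. When the matrix is bounded in Schatten $p$-norm, the communication term decays as $K^{-2-1/p}$. A lower bound for all randomized methods then gives the dimension-free minimax rate up to logarithms, provided the noise is neither extremely small nor extremely large. The results assume homogeneous data, gradient variance bounded on the whole space, and unrestricted message size.

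## 1 Introduction

Communication is often the most expensive part of distributed stochastic optimization. Local SGD [18] reduces it by letting each of $M$ devices take $H$ steps in each of $K$ rounds, for $T=KH$ steps in total.

The benefit depends on the objective. On quadratics, accelerated Local SGD attains the centralized rate with a single round [20]. On general smooth convex functions, no method does essentially better than the best of minibatching and using one device [19]. Attaining the statistical error $1/\sqrt{MT}$ then takes about $(MT)^{1/4}$ rounds.

Sadchikov, Chezhegov, Beznosikov and Gasnikov [17] proposed a way to describe the cases in between. They write $F=Q+R$, where $Q$ is quadratic and $R$ is convex and $\varepsilon L$-smooth, and show that the drift term of Local SGD vanishes with $\varepsilon$. They also ask how well $\varepsilon$ reflects real problems. For weakly regularized logistic regression $\varepsilon$ is close to one, although the remainder can be strongly curved in only a few directions.

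We therefore ask which property of the remainder determines the cost of communication. Let $B$ be a matrix that dominates the curvature of $R$, and let $\varepsilon_kL$ be the average of its $k$ largest eigenvalues. The parameter of [17] is $\varepsilon_1$. We show that the relevant parameter is $\varepsilon_K$, so an objective becomes effectively more quadratic as the number of rounds grows.

Our contributions, for convex problems with homogeneous data, globally bounded variance and unrestricted messages, are as follows.

- **(a)** For $K\ge2$ we give a method with communication term $\varepsilon_KLD^2/K^2$, where $D$ bounds the distance to a minimizer. Up to logarithms, its other terms are the centralized ones and a term $\varepsilon_1LD^2/(MT)$ (Theorem 1).
- **(b)** We prove a corresponding high-dimensional lower bound for all randomized methods. The hard instance has both the norm and the trace of $B$ under control (Theorem 2).
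- **(c)** We determine the minimax rate, up to logarithms, for every Schatten norm bound $\|B\|_p\le\varepsilon L$ with $\varepsilon\le1$, whenever $\varepsilon LD/\sqrt{MT}\le\sigma\le LD\sqrt{MT}$ (Theorem 3). The case $p=\infty$ is the function class of [17].

**Table 1.** Convex rates under variance $\sigma^2$. The common term $\sigma D/\sqrt{MT}$ and logarithms are omitted.

| Reference | Structure | Remaining terms |
|---|---|---|
| Local SGD [20] | none | $\frac{LD^2}{T}+\big(\frac{L\sigma^2D^4}{TK}\big)^{1/3}$ |
| Local SGD [17] | $F=Q+R$ | $\frac{LD^2}{T}+\big(\frac{\varepsilon_1L\sigma^2D^4}{TK}\big)^{1/3}$ |
| FedAc [22] | $L_2$-Lipschitz Hessian | $\frac{LD^2}{TK}+\big(\frac{L\sigma^2D^4}{MTK^2}\big)^{1/3}+\big(\frac{L_2\sigma^2D^5}{TK^3}\big)^{1/3}$ |
| Minimax rate [19] | none | $\frac{LD^2}{T^2}+\min\big\{\frac{LD^2}{K^2},\frac{\sigma D}{\sqrt T}\big\}$ |
| **This work** | $F=Q+R$, $K\ge2$ | $\frac{LD^2}{T^2}+\min\big\{\frac{\varepsilon_KLD^2}{K^2}+\frac{\varepsilon_1LD^2}{MT},\frac{\sigma D}{\sqrt T}\big\}$ |

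## 2 Related work

The closest works are [17] and [19]. Other approaches to beating the general lower bound of [19] use a Lipschitz Hessian [22], or quasi-self-concordance together with stochastic Hessian-vector products [4]. The interpolation regime is studied in [16].

Liu et al. [12] obtain spectrum-dependent bounds for sequential methods with exact gradients. Their results for non-quadratic functions assume a Lipschitz Hessian, and they depend on the spectrum of the whole Hessian. Here gradients are noisy and the spectrum of $Q$ is arbitrary.

Our method builds on parallel optimization by Gaussian smoothing [3] and ball acceleration [6], and it uses the reweighted estimator of Carmon et al. [7]. For $Q=0$ and bounded trace, the isotropic smoothing of these works already suggests a $K^{-3}$ rate. Its bias, however, is proportional to the full trace of $B$, and it does not use local steps. We learn the subspace in which to smooth and combine it with local steps that handle the unknown quadratic.

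We also use the Monteiro–Svaiter scheme [13] with the momentum damping of [5], recursive regularization [1, 9], and the idea of subspace correction [21]. The lower bound combines Nemirovski's function [14], a wall in the spirit of [3], and randomly withheld gradients as in [2, 19].

## 3 Problem formulation

We minimize $F(x)=\mathbb E_{z\sim\mathcal D}F(x,z)$ over $\mathbb R^d$. The starting point is $0$, and some minimizer satisfies $\|x_*\|\le D$. We write $F_*=F(x_*)$.

We use the intermittent communication model of [19]. In each of $K$ rounds, each of $M$ devices makes $H$ sequential gradient queries, each answered with a fresh sample. A query may be any point of $\mathbb R^d$. It may depend on shared randomness, on all earlier rounds, and on the device's own earlier answers. Arithmetic and message size are not charged.

The outer loop of our method is given below for $D=1$. Here $\Pi_U$ is the orthogonal projector onto a subspace $U$. The routine Prox approximately minimizes $G+\frac{\lambda'}2\|\cdot-c\|^2$ for a value $\lambda'\ge\lambda$ that it selects. The routine Grad estimates a gradient. Both routines and all parameters are specified in Appendix A.

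> **Algorithm 1** (one run)
>
> Set $y=z=0$, $\tau=1$, $U=\{0\}$ and $r_0=10/\sqrt N$. Repeat $N$ times:
>
> 1. Put $r=r_0/\tau$ and $c=y+(z-y)/\tau$. Let $G$ be, up to an additive constant, the convolution of $F$ with $\mathcal N(0,64r^2\Pi_U)$.
> 2. Compute $(x,\lambda')=\mathrm{Prox}(c)$ and $\hat e=\mathrm{Grad}(G+\frac{\lambda'}2\|\cdot-c\|^2,\,x)$.
> 3. If $\|\hat e\|\le\lambda'r/10$ and $\|x-c\|\le4r$, *accept* the iteration. In that case put $\gamma=\lambda/\lambda'$, compute a fresh $\hat g=\mathrm{Grad}(G,x)$, and set
> $$y\leftarrow\frac{(1-\gamma)(\tau-1)y+\gamma\tau x}{\tau-1+\gamma},\qquad z\leftarrow\mathrm{Proj}_{\|\cdot\|\le1}\Big(z-\frac{\tau}{\lambda'}\hat g\Big).$$
> Then replace $\tau$ by the root $\tau^+\ge1$ of $\tau^+(\tau^+-1)=\tau(\tau-1+\gamma)$. If the iteration is rejected, put $\gamma=0$ and keep $y,z,\tau$.
> 4. Enlarge $U$ by $\hat e$ and by all directions proposed inside Prox.
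>
> Return $y$. The run is *successful* if at least $N/2$ iterations had $\gamma=1$.

## 4 Settings and Notation

For a positive semidefinite matrix $P$, write $\|h\|_P^2=h^\top Ph$.

**Assumption 1 (decomposition).** The function $F$ is $L$-smooth and $F=Q+R$. Here $Q$ is quadratic with Hessian $A\succeq0$, and for some $B\succeq0$,
$$0\le R(x+h)-R(x)-\langle\nabla R(x),h\rangle\le\tfrac12\|h\|_B^2\qquad\text{for all }x,h .$$

**Definition 1.** Let $b_1\ge b_2\ge\dots$ be the eigenvalues of $B$, padded with zeros. Set
$$\varepsilon_k=\frac{b_1+\dots+b_k}{kL}.$$

The sequence $\varepsilon_k$ is non-increasing, and $k\varepsilon_k$ is non-decreasing. Taking $B=\varepsilon LI$ gives the convex case of the assumption in [17].

**Assumption 2 (stochastic oracle).** For all $x\in\mathbb R^d$,
$$\mathbb E\nabla F(x,z)=\nabla F(x),\qquad\mathbb E\|\nabla F(x,z)-\nabla F(x)\|^2\le\sigma^2 .$$

The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide absolute constants and fixed powers of $\ln(2MT)$. They hide no dependence on $d$.

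## 5 Convergence Analysis

**Theorem 1 (upper bound).** Suppose that Assumptions 1 and 2 hold and $K\ge2$. There is a method that is given only $L,D,\sigma,\varepsilon_1,\varepsilon_K$ (or upper bounds on them) and returns $\hat x$ with
$$\mathbb EF(\hat x)-F_*=\tilde O\left(\frac{LD^2}{T^2}+\frac{\sigma D}{\sqrt{MT}}+\frac{\varepsilon_KLD^2}{K^2}+\frac{\varepsilon_1LD^2}{MT}\right).$$

**Remark 1.** A single device attains $O(LD^2/T^2+\sigma D/\sqrt T)$ [11], and choosing the better method gives the last row of Table 1. Since
$$\min\Big\{\frac{\varepsilon_KLD^2}{K^2},\frac{\sigma D}{\sqrt T}\Big\}\le\Big(\frac{\varepsilon_KL\sigma^2D^4}{TK^2}\Big)^{1/3},$$
this improves the drift term of [17] by a factor of at least $(K\varepsilon_1/\varepsilon_K)^{1/3}$, up to logarithms.

**Remark 2 (idea of the proof).** For large $s$, a single device sees the rescaled function $s^{-2}F(s\,\cdot)$ almost without noise. This function has the same quadratic part as $F$, but its curvature may differ from that of $F$ by all of $B$. We therefore use local steps on it only to *propose* directions. After each proposal, the devices jointly minimize the smoothed objective along $U$ in one round.

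We analyze an iteration in hindsight, on the subspace that $U$ has become at its end. Either Prox has succeeded, or $U$ has gained a direction in which $B$ is large. The eigenvalues of $B$ limit how often the second case can occur.

**Theorem 2 (lower bound).** Let $b,D,\sigma>0$ and $M,K,H\ge1$, and let $d$ be sufficiently large. For every randomized method there is an instance satisfying Assumptions 1 and 2 with $Q=0$, $L=b$, $\|B\|\le b$ and $\operatorname{tr}B\le Kb$, on which
$$\mathbb EF(\hat x)-F_*=\tilde\Omega\left(\min\Big\{\frac{bD^2}{K^2},\frac{\sigma D}{\sqrt T}\Big\}\right).$$

Let $\|B\|_p$ denote the $\ell_p$-norm of the eigenvalues of $B$.

**Theorem 3 (minimax rate).** Let $p\in[1,\infty]$, $\varepsilon\in(0,1]$, $K\ge2$ and $0<\sigma\le LD\sqrt{MT}$. Suppose that $\sigma\ge\varepsilon LD/\sqrt{MT}$ or $MH\ge K^{1+1/p}$. Over instances of any dimension that satisfy Assumptions 1 and 2 with $\|B\|_p\le\varepsilon L$, the minimax expected error is
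$$\tilde\Theta\left(\frac{LD^2}{T^2}+\frac{\sigma D}{\sqrt{MT}}+\min\Big\{\frac{\varepsilon LD^2}{K^{2+1/p}},\frac{\sigma D}{\sqrt T}\Big\}\right).$$

**Remark 3 (rounds for linear speedup).** Suppose in addition that $LD^2/T^2\le\sigma D/\sqrt{MT}$, and that $M$ exceeds a sufficiently large power of $\ln(2MT)$. Then the error $\tilde O(\sigma D/\sqrt{MT})$ is attainable exactly when $K$ is at least, up to logarithms,
$$\Big(\frac{\varepsilon LD\sqrt{MT}}{\sigma}\Big)^{p/(2p+1)}.$$
The exponent of $MT$ is $1/4$ for $p=\infty$, $1/5$ for $p=2$, and $1/6$ for $p=1$.

## 6 Discussion

Consider linear prediction, where $R(x)=\mathbb E\,\varphi(\langle a,x\rangle,y)$ and $\varphi$ is convex and $1$-smooth in its first argument. Assumption 1 holds with $B=\mathbb E\,aa^\top$, so
$$\varepsilon_KL\le\mathbb E\|a\|^2/K .$$
Such problems are near-quadratic in our sense even when $\varepsilon_1$ is close to one. For Lipschitz losses such as logistic, log-cosh and Huber, with any deterministic quadratic regularizer, Assumption 2 also holds. The communication term is then $\mathbb E\|a\|^2D^2/K^3$.

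The results have several limits.

- They concern the complexity of the problem and do not give a better rate for Local SGD itself.
- The hidden power of the logarithm is large, and in some rounds devices transmit all their gradients.
- The method queries distant points, so the variance bound must hold globally. The strong growth condition considered in [17] is not covered.
- We do not know whether the last term of Theorem 1 can be removed when both the noise and $MH$ are small.

## A Notation

Rescale so that $D=1$. Let $\ell=\lceil C_0\ln(2T)\rceil$, where $C_0$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants that do not depend on $C_0$. Put
$$\lambda_0=\frac L{H^2}+\frac{\sigma K^{3/2}}{\sqrt{MH}}+\varepsilon_KL+\frac{\varepsilon_1LK}{MH},$$
$$\lambda=\ell^{20}\lambda_0,\qquad s=\frac{(L+\sigma)K^{3/2}}{\lambda_0},\qquad N=\Big\lfloor\frac K{4\ell^4}\Big\rfloor .$$
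Theorem 1 claims the error $\tilde O(\lambda_0/K^2)$. We assume for now that $H\ge\ell^{10}$ and $K\ge\ell^{20}$. This is removed at the end of Appendix E.

**The outer iterates.** The update of $\tau$ reads $(\tau^+-\tau)(\tau^++\tau-1)=\gamma\tau$, which gives
$$\gamma/2\le\tau^+-\tau\le\gamma .\tag{1}$$
Hence $1\le\tau\le N$ at the start of every iteration, and
$$K^{-3/2}\le r\le1,\qquad (L+\sigma)/s\le\ell^{-20}\lambda r .\tag{2}$$
An accepted $x$ is a convex combination of $y$ and $z+\tau(x-c)$, and the latter has norm at most $1+4r_0\le5$. By induction, $\|y\|\le5$ and $\|c\|\le5$.

**Functions.** Within one iteration, let $\xi\sim\mathcal N(0,64r^2\Pi_U)$ and
$$G(x)=Q(x)+\mathbb ER(x+\xi),\qquad S(h)=s^{-2}\big(F(sh)-F(0)\big).$$
Then $\nabla G(x)=\mathbb E\nabla F(x+\xi)$ and $\|\nabla S(0)\|\le L/s$. An oracle answer at $sh$, divided by $s$, is an unbiased estimate of $\nabla S(h)$ with variance at most $\sigma^2/s^2$.

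For $\nu\ge\lambda$, a *$\nu$-function* is $\Phi=G+\frac\nu2\|\cdot\|^2$ plus a known affine function. It is $(L+\nu)$-smooth, and with $P_\nu=A+\nu I$,
$$\tfrac12\|h\|_{P_\nu}^2\le\Phi(x+h)-\Phi(x)-\langle\nabla\Phi(x),h\rangle\le\tfrac12\|h\|^2_{P_\nu+B}.\tag{3}$$
The same holds for $S+\frac\nu2\|\cdot\|^2$.

**The estimator.** We maintain an orthonormal basis of $U$ and a linear map $Y:U\to\mathbb R^d$. When a basis vector $u_j$ is added, we define $Yu_j$ as an oracle answer at $su_j$ divided by $s$.

A *sample at $x$* consists of a draw of $\xi$ and oracle answers $g_0,g_1$ at $x$ and $x+\xi$. For $u\in U$ with $\|u\|\le8r$, it yields the following estimate of $\nabla G(x+u)$:
$$\hat g(u)=g_0+Yu+w\,(g_1-g_0-Y\xi),\qquad w=\exp\frac{2\langle\xi,u\rangle-\|u\|^2}{128r^2}.\tag{4}$$
This is the estimator of [7] with a control variate. The point $u$ can be chosen after the queries have been made.

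**Recursive regularization.** The input is a $\nu$-function $\Phi_0$, a point $x_0$ and a solver. For $i=0,\dots,\ell-1$, put $\nu_i=2^i\nu$, obtain $x_{i+1}$ by running the solver on $\Phi_i$ from $x_i$, and set
$$\Phi_{i+1}=\Phi_i+\tfrac{\nu_i}2\|\cdot-x_{i+1}\|^2 .$$
The output is $x_\ell$. Note that $\Phi_i$ is a $\nu_i$-function.

**One-round routines.** Let $\lambda'$ be the current trial value in Prox, defined below, and put $\Lambda=\lambda'r$ and $\delta=\Lambda/\ell^3$. Every $\nu$-function used has $\nu\ge\lambda'\ge\lambda$. Each routine has a goal, and a call *fails* if its goal is not met. AC-SA is the method of Lemma 1.

- **Grad$(\Phi,x)$** averages $\hat g(0)$ over $\lfloor MH/2\rfloor$ samples at $x$ and adds the known gradient of $\Phi-G$.
 *Goal:* the result is within $\delta/2$ of $\nabla\Phi(x)$.
- **Propose$(\hat g,\nu)$** runs $H$ steps of AC-SA on one device, starting from $0$, on
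 $$m(h)=\langle\hat g,h\rangle+S(h)+\tfrac\nu2\|h\|^2 .$$
 *Goal:* the output satisfies $m(h)\le\frac12\min m+\delta^2/\nu$.
- **Slice$(\Phi,x)$** draws $\lfloor MH/2\rfloor$ samples at $x$ and runs recursive regularization on $\Phi$ from $x$. The solver is AC-SA on $\{x+u:u\in U,\ \|u\|\le8r\}$. Each stage uses (4) with $\lfloor MH/(2\ell)\rfloor$ unused samples.
 *Goal:* if the minimizer of $\Phi$ on $x+U$ is within $7\Lambda/\nu$ of $x$, then the output $x'$ satisfies $\|\Pi_U\nabla\Phi(x')\|\le\delta$.

**Composite routines.**

- **Descend$(\Phi,x)$** sets $x\leftarrow\mathrm{Slice}(\Phi,x)$ and then repeats $\ell$ times:
 $$h\leftarrow\mathrm{Propose}(\mathrm{Grad}(\Phi,x),\nu),\qquad x\leftarrow\mathrm{Slice}(\Phi,x+h/4).$$
 The vectors $h$ are the proposed directions of Algorithm 1.
- **Prox$(c)$** starts at $x=c$ and tries $\lambda'=2^{\ell-1}\lambda,\dots,2\lambda,\lambda$ in this order. For each value it updates $x$ by recursive regularization of $G+\frac{\lambda'}2\|\cdot-c\|^2$, with Descend as the solver. It returns $(x,\lambda')$ as soon as $\|x-c\|\ge r$ or $\lambda'=\lambda$.

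An iteration adds at most $\ell^3+1\le H$ vectors to $U$, so one round suffices to update $Y$. In total it takes at most $\ell^2(3\ell+1)+3\le4\ell^3$ rounds. Thus $\ell$ runs fit into $K$ rounds, and always $\dim U\le K$.

## B Basic facts

**Lemma 1 (AC-SA [10]).** Let $f$ be $\nu$-strongly convex and $L'$-smooth on a closed convex set $X$, with minimizer $x^*$ on $X$. Suppose that unbiased gradients with variance at most $V$ are available on $X$. Started at $x_0\in X$, AC-SA makes $n$ queries in $X$ and returns $x\in X$ with
$$\mathbb Ef(x)-f(x^*)\le C\Big(\frac{L'\|x_0-x^*\|^2}{n^2}+\frac V{\nu n}\Big).$$

**Lemma 2.** Under Assumption 1:

- (a) $\operatorname{tr}(BZ)\le K\varepsilon_KL$ whenever $0\preceq Z\preceq I$ and $\operatorname{rank}Z\le K$.
- (b) $\|\nabla R(x+h)-\nabla R(x)\|^2\le\varepsilon_1L\|h\|_B^2$.
- (c) $0\le\mathbb ER(x+\xi)-R(x)\le\frac12\operatorname{tr}(B\Sigma)$ for centered $\xi$ with covariance $\Sigma$.

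*Proof.* Part (a) is Ky Fan's maximum principle, since $Z$ is dominated by the projector onto its range. For (b), $R$ is convex and $\varepsilon_1L$-smooth, so the left side is at most $2\varepsilon_1L\,(R(x+h)-R(x)-\langle\nabla R(x),h\rangle)$. For (c), take expectations in Assumption 1. ∎

**Lemma 3 (cf. [1, 9]).** Suppose the iterates of recursive regularization lie in an affine space $X$ with direction space $X_0$. Let $x_i^*$ minimize $\Phi_i$ on $X$. Call stage $i$ *$\eta$-accurate* if $\Phi_i(x_{i+1})-\Phi_i(x_i^*)\le\eta^2/(2\nu_i)$.

- (a) If $i\ge1$ and all stages before $i$ are $\eta$-accurate, then $\Phi_i(x_i)-\Phi_i(x_i^*)\le\eta^2/\nu_i$ and $\|x_i^*-x_0^*\|\le4\eta/\nu$.
- (b) If all stages are $\eta$-accurate, then $\|\Pi_{X_0}\nabla\Phi_0(x_\ell)\|\le3\ell\eta$.

*Proof.* We have $\Phi_i\ge\Phi_{i-1}$ with equality at $x_i$, which gives the first claim in (a). Strong convexity gives
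$$\|x_i-x_{i-1}^*\|\le2\eta/\nu_i,\qquad\|x_i-x_i^*\|\le\sqrt2\,\eta/\nu_i .$$
So $\|x_i^*-x_{i-1}^*\|\le4\eta/\nu_i$, and summation proves the second claim.

For (b), the same bounds give $\|x_{i+1}-x_i\|\le3\eta/\nu_i$ for $i\ge1$. Hence $\nu_i\|x_\ell-x_{i+1}\|\le3\eta$ for all $i$. Since $\nu_{\ell-1}\ge2^{\ell-1}L/H^2\ge L$, the function $\Phi_{\ell-1}$ is $2\nu_{\ell-1}$-smooth, so $\|\Pi_{X_0}\nabla\Phi_{\ell-1}(x_\ell)\|\le\sqrt2\,\eta$. It remains to use
$$\nabla\Phi_0(x_\ell)=\nabla\Phi_{\ell-1}(x_\ell)-\sum_{i\le\ell-2}\nu_i(x_\ell-x_{i+1}).\qquad∎$$

## C Descent lemmas

The statements in this section hold for every realization of the randomness.

Fix an iteration. Let $U$ and $U^+$ be the subspace before and after step 4. Let $V_\nu$ be the $P_\nu$-orthogonal complement of $U$ in $U^+$. Call the iteration *light* if
$$\|v\|_B\le\|v\|_{P_\nu}\qquad\text{for all }\nu\in\{\lambda,2\lambda,4\lambda,\dots\}\text{ and all }v\in V_\nu .$$

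**Lemma 4.** At most $N/50$ iterations of a run are not light.

*Proof.* Fix $\nu$ and suppose that $k$ iterations violate the condition for this $\nu$. From each, choose $v_j\in V_\nu$ with $\|v_j\|_{P_\nu}=1<\|v_j\|_B$. The subspaces $U$ are nested, so these vectors are $P_\nu$-orthonormal. Therefore
$$Z=\nu\sum_jv_jv_j^\top\preceq\nu P_\nu^{-1}\preceq I .$$
Lemma 2(a) gives $k\nu\le\operatorname{tr}(BZ)\le K\varepsilon_KL$. Summing over $\nu$, the number of iterations that are not light is at most $2K\varepsilon_KL/\lambda\le2K\ell^{-20}\le N/50$. ∎

All iterates of Prox lie in $X=c+U^+$. We measure progress relative to this space and write $\Delta(x)=\Phi(x)-\min_X\Phi$.

**Lemma 5.** Suppose the iteration is light and no call fails. If Descend is called on a $\nu$-function at a point with $\Delta\le2\Lambda^2/\nu$, then its output has $\Delta\le\Lambda^2/(2\ell^4\nu)$.

*Proof.* Write $P=P_\nu$, $V=V_\nu$ and $\zeta=\delta/\sqrt\nu$, so that $\delta\|h\|\le\zeta\|h\|_P$ for all $h$. If $\|\Pi_U\nabla\Phi(x')\|\le\delta$, then $\Phi(x')\le\min_{x'+U}\Phi+\zeta^2/2$.

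At the first call of Slice, strong convexity places the minimizer on $x+U$ within $2\Lambda/\nu$ of $x$. After this call, therefore,
$$\|\Pi_U\nabla\Phi(x)\|\le\delta,\qquad\Delta(x)\le3\Lambda^2/\nu .\tag{5}$$
We show that each step preserves (5) and contracts $\Delta$.

*The gap.* Put $g=\nabla\Phi(x)$ and $\beta=\max\{\langle g,v\rangle:v\in V,\ \|v\|_P\le1\}$. For $u\in U$ we have $|\langle g,u\rangle|\le\zeta\|u\|_P$. For $v\in V$, lightness and (3) give
$$\Phi(x+v)\le\Phi(x)+\langle g,v\rangle+\|v\|_P^2 .\tag{6}$$
Minimize (6) over $V$, and minimize the lower bound in (3) over the $P$-orthogonal sum $U\oplus V=U^+$. This yields
$$\beta^2/4\le\Delta(x)\le(\beta^2+\zeta^2)/2 .\tag{7}$$

*The proposal.* By (2) and the goal of Grad, $\|\hat g+\nabla S(0)-g\|\le\delta$. So for every $h'$,
$$\langle g,h'\rangle-\zeta\|h'\|_P+\tfrac12\|h'\|_P^2\le m(h')\le\langle g,h'\rangle+\zeta\|h'\|_P+\tfrac12\|h'\|^2_{P+B}.\tag{8}$$
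Minimizing the right side over $V$ gives $\min m\le-(\beta-\zeta)_+^2/4$. By (7),
$$(\beta-\zeta)_+^2\ge\beta^2/2-\zeta^2\ge\Delta(x)-\tfrac32\zeta^2 .$$
The proposed direction $h$ thus satisfies both $m(h)\le\zeta^2$ and $m(h)\le-\Delta(x)/8+2\zeta^2$.

Since $h\in U^+$, we can write $h=u+v$ with $u\in U$ and $v\in V$. The left side of (8) gives
$$m(h)\ge\langle g,v\rangle-2\zeta\|u\|_P-\zeta\|v\|_P+\tfrac12\|u\|_P^2+\tfrac12\|v\|_P^2\ge\langle g,v\rangle+\tfrac14\|v\|_P^2-3\zeta^2 .$$
Let $\bar x$ minimize $\Phi$ on $x+h/4+U$. This affine space contains $x+v/4$, so (6) gives
$$\Delta(\bar x)\le\Delta(x)+\tfrac14\big(m(h)+3\zeta^2\big)\le\tfrac{31}{32}\Delta(x)+\tfrac54\zeta^2 .\tag{9}$$

*The next call of Slice.* By (8), $\zeta^2\ge m(h)\ge\frac12\|h\|_P^2-(\beta+2\zeta)\|h\|_P$. Together with (5) and (7), this gives
$$\|h\|_P\le2\beta+6\zeta\le8\Lambda/\sqrt\nu .$$
Both $x$ and $\bar x$ have $\Delta\le3\Lambda^2/\nu$, so both are within $\sqrt6\,\Lambda/\nu$ of the minimizer on $X$. Hence
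$$\|x+h/4-\bar x\|\le(2+2\sqrt6)\Lambda/\nu<7\Lambda/\nu .$$
The goal of Slice applies. By (9), its output $x^+$ satisfies $\Delta(x^+)\le\frac{31}{32}\Delta(x)+2\zeta^2$, and (5) is preserved.

After $\ell$ steps,
$$\Delta\le\big(3(31/32)^\ell+64\ell^{-6}\big)\Lambda^2/\nu\le\Lambda^2/(2\ell^4\nu).\qquad∎$$

**Lemma 6.** A light iteration in which no call fails is accepted.

*Proof.* For a trial value $\lambda'$, let $\Phi=G+\frac{\lambda'}2\|\cdot-c\|^2$. We claim that the trial starts with $\|\Pi_{U^+}\nabla\Phi(x)\|\le2\Lambda$ and ends with $\|\Pi_{U^+}\nabla\Phi(x)\|\le3\Lambda/\ell$.

The starting bound implies $\Delta\le2\Lambda^2/\lambda'$. By Lemmas 5 and 3(a), every stage is then $\Lambda/\ell^2$-accurate on $X$. Lemma 3(b) gives the final bound.

For the first trial, the starting bound holds because, by (2) and $\|c\|\le5$,
$$\|\nabla G(c)\|\le L(6+8\sqrt K)\le14T^2\lambda r\le2^{\ell-1}\lambda r .$$
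At a later trial we have $\|x-c\|<r$. The final bound of the preceding trial then gives $\|\Pi_{U^+}\nabla\Phi(x)\|\le6\Lambda/\ell+\lambda'r\le2\Lambda$. This proves the claim.

By strong convexity, the last trial moves $x$ by at most $(2\Lambda+3\Lambda/\ell)/\lambda'\le3r$, so $\|x-c\|\le4r$. Finally, $\hat e\in U^+$ by construction, and therefore
$$\|\hat e\|=\|\Pi_{U^+}\hat e\|\le3\Lambda/\ell+\delta/2\le\Lambda/10 .\qquad∎$$

## D Variance lemmas

**Lemma 7.** For each iteration there is a random number $\omega\ge\ell^{-20}$, determined at its start, with $\mathbb E\omega\le2\ell^{-20}$ and the following property. Conditionally on the past, the estimator (4) has mean $\nabla G(x+u)$ and variance at most $MH\lambda^2r^2\omega$.

*Proof.* For a function $f$ of polynomial growth, the Gaussian change of measure gives
$$\mathbb E[wf(\xi)]=\mathbb Ef(\xi+u),\qquad\mathbb E[w^2f(\xi)]=e^{\|u\|^2/(64r^2)}\,\mathbb Ef(\xi+2u).$$
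The first identity proves unbiasedness.

Let $n_0,n_1$ be the oracle noises in $g_0,g_1$. Then
$$\hat g(u)-\nabla F(x)-Yu=(1-w)n_0+wn_1+w\big[\nabla R(x+\xi)-\nabla R(x)+(A-Y)\xi\big].$$
The second moment matrix of $\xi+2u$ is at most $320r^2\Pi_U$. By the second identity and Lemma 2(a,b), the variance is at most
$$\mathcal V=C\Big(\sigma^2+r^2K\varepsilon_1\varepsilon_KL^2+r^2\sum_j\|(Y-A)u_j\|^2\Big).$$

For a basis vector $u_j$, let $n_j'$ be the noise in the answer that defines $Yu_j$. Then
$$(Y-A)u_j=s^{-1}\big[\nabla R(su_j)-\nabla R(0)+\nabla F(0)+n'_j\big].$$
There are at most $K$ basis vectors, so Lemma 2(a,b) gives
$$\mathbb E\sum_j\|(Y-A)u_j\|^2\le3K\varepsilon_1\varepsilon_KL^2+3K(L^2+\sigma^2)/s^2 .$$
Put $\omega=\ell^{-20}+\mathcal V/(MH\lambda^2r^2)$. Recall that $r^{-2}\le K^3$. Each of $\sigma^2K^3/(MH)$, $K\varepsilon_1\varepsilon_KL^2/(MH)$ and $K(L^2+\sigma^2)/s^2$ is at most $\lambda_0^2$. Hence $\mathbb E\omega\le\ell^{-20}+C\ell^{-40}\le2\ell^{-20}$. ∎

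In particular, Grad is unbiased with variance at most $3\lambda^2r^2\omega$.

**Lemma 8.** The expected number of rejected iterations in a run is at most $N/25$.

*Proof.* We first show that, conditionally on the past, each one-round call fails with probability at most $\ell^{12}\omega$. We use $\lambda r\le\Lambda$, and
$$\frac{L+\nu}{\nu H^2}\le2\ell^{-20}\le2\omega\qquad\text{for }\nu\ge\lambda .$$

*Grad.* By Chebyshev's inequality, the failure probability is at most $12\ell^6\omega$.

*Propose.* Since $m(0)=0$, the minimizer of $m$ has squared norm at most $2|\min m|/\nu$. Lemma 1 and (2) give
$$\mathbb E\,m(h)-\min m\le C\omega\big(|\min m|+\delta^2/\nu\big).$$
By Markov's inequality, the failure probability is at most $C\omega$.

*Slice.* Suppose the premise of its goal holds, and put $\eta=\delta/(3\ell)$. Suppose also that the stages before $i$ were $\eta$-accurate on $x+U$. By the premise and Lemma 3(a), stage $i$ starts within $7\Lambda/\nu_i$ of $x_i^*$. Moreover $\|x_i^*-x\|\le(7\Lambda+4\eta)/\nu\le8r$, so $x_i^*$ is feasible for AC-SA.

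Lemmas 1 and 7 bound the expected gap of this stage by $C\ell^2\omega\Lambda^2/\nu_i$. The stage is therefore inaccurate with probability at most $C\ell^{10}\omega$. A union bound over the stages and Lemma 3(b) bound the failure probability by $C\ell^{11}\omega$.

An iteration makes at most $4\ell^3$ calls, so it contains a failure with probability at most $4\ell^{15}\mathbb E\omega\le1/50$. Lemmas 4 and 6 complete the proof. ∎

## E Proof of Theorem 1

**One iteration.** Index the variables by the iteration $t$, and define $G_N$ from the final values of $\tau$ and $U$. Put
$$W_t=\frac{\tau_t(\tau_t-1)}\lambda,\qquad\Psi_t=W_t\big(G_t(y_t)-F_*\big)+\tfrac12\|z_t-x_*\|^2 .$$
Since $G_t\ge F$, we have $\Psi_t\ge0$. Also $\Psi_0\le1/2$.

Consider an accepted iteration and drop the index $t$. Let $g=\nabla G(x)$ and $e=g+\lambda'(x-c)$. Convexity and $\tau c=(\tau-1)y+z$ give
$$\tau G(x)\le(\tau-1)G(y)+G(x_*)+\tau\langle g,x-c\rangle+\langle g,z-x_*\rangle .$$
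The update has $W^+=W+\tau/\lambda'$ and $W^+G(y^+)\le(1-\gamma)WG(y)+\tau^2G(x)/\lambda'$. Therefore
$$W^+G(y^+)\le WG(y)+\frac\tau{\lambda'}\Big(G(x_*)+\tau\langle g,x-c\rangle+\langle g,z-x_*\rangle\Big).\tag{10}$$
The estimate $\hat g$ is drawn after acceptance. Taking the expectation over it,
$$\mathbb E\tfrac12\|z^+-x_*\|^2\le\tfrac12\|z-x_*\|^2-\frac\tau{\lambda'}\langle g,z-x_*\rangle+\frac{\tau^2\|g\|^2}{2\lambda'^2}+\tfrac32r_0^2\omega .\tag{11}$$
In the sum of (10) and (11), the terms containing $g$ add up to
$$\frac{\tau^2}2\Big(\frac{\|e\|^2}{\lambda'^2}-\|x-c\|^2\Big)\le\frac{r_0^2}{100}+\frac{\tau^2\|\hat e-e\|^2}{\lambda^2}-\frac{r_0^2}2\mathbf 1\{0<\gamma<1\}.$$
Here we used the acceptance test, and that $\lambda'>\lambda$ implies $\|x-c\|\ge r$. The middle term is non-negative and is defined whether or not the iteration is accepted. Its expectation is at most $3r_0^2\mathbb E\omega$.

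**The cost of smoothing.** To obtain $\Psi_{t+1}-\Psi_t$, two further terms must be added. By Lemma 2(a,c), the first satisfies
$$\frac{\gamma_t\tau_t}\lambda\big(G_t(x_*)-F_*\big)\le\frac{32r_0^2K\varepsilon_KL}\lambda\cdot\frac{\gamma_t}{\tau_t}.$$
By (1), $\gamma_t/\tau_t\le4\ln(\tau_{t+1}/\tau_t)$, so $\sum_t\gamma_t/\tau_t\le4\ell$.

The second term is $W_{t+1}(G_{t+1}-G_t)(y_{t+1})$, and it is the only one present in a rejected iteration. The map $a\mapsto\mathbb ER(x+a\xi)$ is convex and even, so decreasing the smoothing radius cannot increase $G$. Applying Lemma 2(c) to the new directions gives
$$W_{t+1}(G_{t+1}-G_t)(y_{t+1})\le\frac{32r_0^2}\lambda\operatorname{tr}\big(B(\Pi_{U_{t+1}}-\Pi_{U_t})\big).$$
These traces telescope to at most $K\varepsilon_KL$. The total cost of smoothing is thus at most $160\,\ell\,r_0^2K\ell^{-20}\le1/4$, since $r_0^2K\le800\ell^4$.

**One run.** Let $N'$ count the iterations with $0<\gamma<1$. Summing over $t$ and using $Nr_0^2=100$,
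$$\mathbb E\Psi_N+\frac{r_0^2}2\mathbb EN'\le\frac12+1+900\ell^{-20}+\frac14\le2 .$$
So $\mathbb EN'\le N/25$. By Lemma 8 and Markov's inequality, the run is successful with probability at least $1/2$.

On success, (1) gives $\tau_N\ge1+N/4$, so $W_N\ge N^2/(16\lambda)$. Hence
$$\mathbb E\big[(F(y_N)-F_*)\mathbf 1\{\text{success}\}\big]\le32\lambda/N^2 .$$

**The method.** Perform $\ell$ independent runs. Return the output of the first successful run, or $0$ if there is none. The expected error is at most
$$64\lambda/N^2+2^{-\ell}L=\tilde O(\lambda_0/K^2).$$

**Removing the conditions on $H$ and $K$.** If $K\ge\ell^{30}$, treat each block of $\ell^{10}$ rounds as one round. The new parameters $H'=\ell^{10}H$ and $K'=\lfloor K/\ell^{10}\rfloor$ satisfy the conditions of Appendix A. Since $\varepsilon_{K'}\le K\varepsilon_K/K'$ and $T/2\le K'H'\le T$, the bound changes by at most a power of $\ell$.

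If $2\le K<\ell^{30}$, use one round to compute the average $\hat g$ of $MH$ answers at $0$. Use a second round to run AC-SA on $m(h)=\langle\hat g,h\rangle+S(h)+\frac{\lambda_0}2\|h\|^2$ over the unit ball. By Lemma 1, its expected optimization error is $O(\lambda_0)$. On the unit ball,
$$|m(h)-F(h)+F(0)|\le\|\hat g-\nabla F(0)\|+L/s+\|B\|/2+\lambda_0/2 .$$
Since $\|B\|\le K\varepsilon_KL$, the expected error in $F$ is $O(K\lambda_0)$. This is $\tilde O(\lambda_0/K^2)$ because $K<\ell^{30}$. ∎

## F Proof of Theorem 2

Take $D=1$. In this section put
$$J=\lceil\log_2(12MK)\rceil,\qquad n=KJ+1,\qquad\alpha=\frac1{10n^{3/2}},\qquad\theta^2=4\ln\big(8n(MT+1)\big).$$
Let $\kappa(x)=\theta\|x\|/\sqrt d$. Let $u_1,\dots,u_n$ be a uniformly random orthonormal system, and let $\Pi$ be the projector onto its span.

**The function.** Put $y_i(x)=\langle u_i,x\rangle-4i\alpha$. For $j\le n$, with $\pi$ ranging over probability vectors on $\{1,\dots,j\}$, define
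$$\phi_j(x)=\max_\pi\Big\{\sum_i\pi_iy_i(x)-\frac\alpha2\|\pi\|^2\Big\},\qquad w(x)=n\Big(50\sqrt{\alpha^2+\kappa(x)^2}-60\alpha\Big),$$
$$f_j(x)=\max_{0\le a\le1}\Big\{a\phi_j(x)+(1-a)w(x)-\frac{n\alpha}2a^2\Big\}.$$
These functions are convex. We can write $f_j=w+\psi(\phi_j-w)$, where $\psi$ vanishes on $(-\infty,0]$, $0\le\psi'\le1$, and $\psi'$ is $1/(n\alpha)$-Lipschitz. Also $f_j\ge\max\{w,\ \phi_j-n\alpha/2\}$.

The function $\phi_n$ depends only on $\Pi x$, and it is $1$-Lipschitz and $1/\alpha$-smooth. The wall $w$ is $50n\theta/\sqrt d$-Lipschitz and $50n\theta^2/(\alpha d)$-smooth. Differentiating along lines shows that $f_n$ has the smoothness matrix
$$\frac\Pi\alpha+\frac{50n\theta^2}{\alpha d}I+\frac2{n\alpha}\Big(\Pi+\frac{2500n^2\theta^2}dI\Big)\preceq B_0:=\frac3\alpha\Pi+\frac{5050n\theta^2}{\alpha d}I .$$
For large $d$, the function $f_n$ is $1$-Lipschitz, $\|B_0\|\le4/\alpha$ and $\operatorname{tr}B_0\le5053n\theta^2/\alpha$. Set
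$$F=\Gamma f_n,\qquad B=\Gamma B_0,\qquad\Gamma=\min\Big\{\frac\sigma{\sqrt H},\frac{bK\alpha}{5053n\theta^2}\Big\}.$$
Then $\|B\|\le b$ and $\operatorname{tr}B\le Kb$.

The oracle returns $H\nabla F(x)$ with probability $1/H$, and $0$ otherwise. It is unbiased, with variance at most $H\Gamma^2\le\sigma^2$.

**The minimum.** The unit vector $x^\circ=-n^{-1/2}\sum_iu_i$ satisfies $\phi_n(x^\circ)\le-10n\alpha\le w(x^\circ)$. So $f_n(x^\circ)=w(x^\circ)$, which is at most $-9n\alpha$ for large $d$. Since $f_n\ge w$ and $w$ increases strictly with the norm, $f_n$ has a minimizer in the unit ball.

If $\kappa(x)>\alpha$, then $w(x)\ge10n\kappa(x)>0$. If $|\langle u_n,x\rangle|\le\alpha$, then $f_n(x)\ge y_n(x)-\alpha/2-n\alpha/2\ge-6n\alpha$. Consequently
$$|\langle u_n,x\rangle|\le\kappa(x)\quad\Longrightarrow\quad F(x)-F_*\ge3n\alpha\Gamma .\tag{12}$$

**A query reveals at most one new direction.** We claim that
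$$|\langle u_i,x\rangle|\le\kappa(x)\ \text{ for all }i\ge j\quad\Longrightarrow\quad\nabla f_n(x)=\nabla f_j(x).\tag{13}$$
The maximizer in $\phi_n$ has the form $\pi_i=(y_i-\vartheta)_+/\alpha$ for some $\vartheta$. As all $\pi_i\le1$, we get $\pi_i=0$ whenever $y_i\le\max_ky_k-\alpha$. There are three cases.

- If $\kappa(x)\le\alpha$, then $y_i\le y_j-2\alpha$ for all $i>j$.
- If $\kappa(x)>\alpha$ and $\max_ky_k\ge2\kappa(x)$, then $y_i\le\kappa(x)\le\max_ky_k-\alpha$ for all $i>j$.
- Otherwise $\phi_j(x)\le\phi_n(x)<2\kappa(x)\le w(x)$.

In the first two cases the maximizer is supported on $\{1,\dots,j\}$, so $\phi_n$ and $\phi_j$ have the same value and gradient at $x$. In the third case both gradients in (13) equal $\nabla w(x)$. This proves (13).

**Progress of the method.** Call a query *informative* if the oracle's coin selects the answer $H\nabla F(x)$. The number $X$ of informative queries of one device in one round satisfies $\mathbb E2^X=(1+1/H)^H\le3$. So with probability at least $3/4$, all $MK$ of these numbers are at most $J$. Condition on such an outcome of the coins and on the randomness of the method.

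Give the $k$-th informative query of a device in round $t$ the level $(t-1)J+k$, and give the output the level $n$. Each of these points depends only on answers of lower level.

Consider the modified run in which a query of level $j$ is answered using $f_j$. There, a point $x$ of level $j$ is a function of $u_1,\dots,u_{j-1}$. Given these vectors, each $u_i$ with $i\ge j$ is uniform on the unit sphere of a space of dimension at least $d/2$. Hence
$$\mathbb P\big(|\langle u_i,x\rangle|>\kappa(x)\big)\le2e^{-\theta^2/4}.$$
There are at most $n(MT+1)$ such events, so with probability at least $3/4$ none occurs. In that case (13) and induction on the level show that the modified run coincides with the true run, and (12) applies to the output.

The expected error, averaged over the $u_i$, is therefore at least $\frac32n\alpha\Gamma=0.15\,\Gamma/\sqrt n$. Some fixed choice of the $u_i$ attains this bound. Since $n=\tilde O(K)$, it equals $\tilde\Omega(\min\{\sigma/\sqrt T,\ b/K^2\})$. ∎

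## G Proof of Theorem 3

**Upper bound.** Hölder's inequality gives $\varepsilon_1\le\varepsilon$ and $\varepsilon_K\le\varepsilon K^{-1/p}$. If $\sigma\ge\varepsilon LD/\sqrt{MT}$, the last term of Theorem 1 is at most $\sigma D/\sqrt{MT}$. If $MH\ge K^{1+1/p}$, it is at most $\varepsilon LD^2/K^{2+1/p}$. Now choose the better of the two methods in Remark 1.

For the lower bound it suffices to treat the three terms separately.

**The communication term.** Apply Theorem 2 with $b=\varepsilon LK^{-1/p}\le L$. Its instance belongs to the class, because $\|B\|_p\le\|B\|^{1-1/p}(\operatorname{tr}B)^{1/p}\le\varepsilon L$.

The other two terms are the familiar ones for quadratics [20]. We include proofs that cover randomized methods on $M$ devices.

**The statistical term.** Take $F_\pm(x)=\frac a2(x\mp D)^2$ with $a=\sigma/(2D\sqrt{MT})\le L$, and add $\mathcal N(0,\sigma^2)$ noise to the gradients. The two transcripts have Kullback–Leibler divergence $1/2$, and hence total variation distance at most $1/2$. On one of the two instances, the output fails to have the sign of the minimizer with probability at least $1/4$. The expected error there is at least $aD^2/8$.

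**The optimization term.** We use a block Krylov argument in the spirit of [8]. Let $n=2T+3$. By [15, Theorem 2.1.7], there are a tridiagonal matrix $0\prec A_0\preceq LI$ with $n$ distinct eigenvalues and a vector $g_0$ with $\|A_0^{-1}g_0\|=D$, such that $\frac12x^\top A_0x-g_0^\top x$ has error $\Omega(LD^2/T^2)$ on $\operatorname{span}\{g_0,\dots,A_0^Tg_0\}$.

Let $O$ be a uniformly random orthogonal matrix of size $nm$. Put $A=O(A_0\otimes I_m)O^\top$, $g=O(g_0\otimes e_1)$ and $F(x)=\frac12x^\top Ax-g^\top x$. Let $E_1,\dots,E_n$ be the spectral projectors of $A$. We allow $T$ fully synchronized batches of $M$ exact queries, and regard the output as one further query.

Reveal $g$ at the start, and process the queries of each batch in turn. For a query, let $q$ be its normalized component orthogonal to the span $\mathcal K$ of all revealed vectors, and reveal $E_1q,\dots,E_nq$. If this component is zero, reveal nothing. After batch $t$, reveal $A^tg$.

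The revealed vectors determine all oracle answers. The vectors $E_iq$ are pairwise orthogonal and span an $A$-invariant subspace $Z$. The output has the form $\hat x=k+z$, with $k\in\operatorname{span}\{g,\dots,A^Tg\}$ and $z\in Z$.

Given the data revealed so far, the law of $(A,g)$ is invariant under orthogonal maps that fix $\mathcal K$ pointwise. So $\|E_iq\|$ and $\langle q,E_ig\rangle$ are distributed as if $q$ were uniform on the unit sphere of $\mathcal K^\perp$. The dimension of $\mathcal K$ is bounded independently of $m$. As $m\to\infty$, it follows that $\|E_iq\|^2\to1/n$ and $\langle E_iq,E_ig\rangle\to0$ in probability.

Thus $Z$ is asymptotically orthogonal to $\operatorname{span}\{E_1g,\dots,E_ng\}$, which contains $k-x_*$. Since $Z$ is $A$-invariant and the spectrum of $A$ is fixed and positive,
$$\|\hat x-x_*\|_A^2\ge\|k-x_*\|_A^2-\|\Pi_Z(k-x_*)\|_A^2=(1-o(1))\|k-x_*\|_A^2$$
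with probability tending to one. For large $m$, the expected error is therefore $\Omega(LD^2/T^2)$. ∎
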